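# Exact consistency thresholds for *p*-value model selection criteria in exponential families of increasing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a density $f$ on $[0,1]$ belong to the exponential family generated by an unknown subset of orthonormal functions $b_1,\dots,b_m$, where $\|b_j\|_\infty=O(j^\omega)$ and $m$ depends on the sample size $n$. Mielniczuk and Wojtyś (2014) proved that the minimal $p$-value criterion with scaling constants $a_n$ recovers this subset if $m^{2+4\omega}=o(n)$ and $m\log m=o(\log n+a_n)$. We replace the first condition by $m^{1+2\omega}\log n=o(n)$, which cannot be weakened for general orthonormal systems, and the second by necessary and sufficient conditions. At a nonuniform density the criterion is consistent if and only if $m=o(e^{a_n}\sqrt{n\log n})$, and on the boundary we find the limit law of the number of superfluous indices. At the uniform density the threshold is much lower, about $4.7\log n$ when $a_n=0$. When $m^{2+4\omega}=o(n)$, the maximal $p$-value criterion is consistent if and only if $a_n\sqrt m/\log(m+1)\to\infty$.

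**Keywords** Consistency · Exponential family · Likelihood ratio · Model selection · Poisson limit · $p$-value criterion

## 1 Introduction

Suppose that an iid sample of size $n$ is drawn from a density lying in one of the exponential families $\mathcal M_S$, $S\subset\{1,\dots,m_n\}$, and that we wish to identify the smallest such family $\mathcal M_t$. Pokarowski and Mielniczuk (2011) proposed to rank models by $p$-values of likelihood ratio tests. Their minimal $p$-value criterion (mPVC) compares each model with the smallest one, and their maximal $p$-value criterion (MPVC) compares it with the largest one. Complexity may be penalized further by a factor $e^{a_n}$ per parameter.

Mielniczuk and Wojtyś (2014), referred to as MW, studied both rules for growing $m_n$. They assume $m_n^{2+4\omega}=o(n)$ and uniform boundedness of the logarithms of all information projections. Their Theorem 2 gives consistency of mPVC when $m_n\log m_n=o(\log n+a_n)$, and their Theorem 6 gives consistency of MPVC when $m_n\log m_n=o(a_n)$. For Gaussian linear regression, Pokarowski et al. (2012) obtained the conditions $m_n=o(\log n+a_n)$ and $m_n=o(a_n)$, with refinements of the same orders. All these conditions are sufficient only, and they restrict the unscaled mPVC to logarithmically many candidate parameters.

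In this paper we determine when the criteria are consistent. For the trigonometric system and $a_n=0$, for example, the result of MW covers $m_n=o(\log n/\log\log n)$. We show that the exact range at a nonuniform density is $m_n=o(\sqrt{n\log n})$, and that at the uniform density consistency is lost near $4.7\log n$. The choice $a_n=\log m_n$ gives consistency in both cases for all $m_n=o(n/\log n)$. For MPVC the required $a_n$ decreases as the list grows, as long as $m_n^{2+4\omega}=o(n)$.

A boundary near $\sqrt n$ is familiar for BIC in sparse regression (cf. Chen and Chen 2008; Barber and Drton 2015). Those results bound the size of the competing models and locate the boundary up to factors $n^{\varepsilon}$. Here all $2^{m_n}$ models compete, and the penalty per parameter implicit in a $p$-value diminishes with the dimension. We therefore need a chi-squared type bound for the likelihood ratio in every submodel (Lemma 2). Unlike the expansions of Portnoy (1988) and Barron and Sheu (1991), it does not rest on a quadratic approximation of the likelihood.

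Section 2 contains definitions and auxiliary lemmas. The theorems are stated and proved in Sect. 3, and the auxiliary lemmas are proved in the Appendix.

## 2 Selection criteria based on *p*-values and auxiliary results

### 2.1 The minimal and the maximal *p*-value criterion

Let $b_0\equiv1,b_1,b_2,\dots$ be bounded functions, orthonormal in $L^2[0,1]$. Write $m=m_n$ and $\mathrm{full}=\{1,\dots,m\}$. For $S\subset\mathrm{full}$ let $\mathcal M_S$ consist of the densities proportional to $\exp\{\sum_{j\in S}\theta_jb_j\}$, so that $\mathcal M_\emptyset$ contains only the uniform density. For an iid sample $X_1,\dots,X_n$ from $f$ put

$$\Lambda_S=2\sup_{\tilde f\in\mathcal M_S}\sum_{i=1}^n\log\tilde f(X_i),\qquad p_k(x)=\mathbb P(\chi^2_k>x).$$

Given $a_n\ge0$ with $a_n=o(n)$, the criteria are defined as in MW:

$$\hat t_{\rm mPVC}=\arg\min_{S}\ p_{|S|}(\Lambda_S)e^{a_n|S|},\qquad \hat t_{\rm MPVC}=\arg\max_{S}\ p_{m-|S|}(\Lambda_{\rm full}-\Lambda_S)e^{-a_n|S|}.$$

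In the first formula the $p$-value of $S=\emptyset$ is $n^{-1/2}$, and in the second the $p$-value of $S=\mathrm{full}$ is $1$. Ties are resolved in favour of smaller sets.

### 2.2 Basic assumptions and notation

The following conditions are in force everywhere except in Sect. 3.3.

- (B1) $V_k=\max_{j\le k}\sup_x|b_j(x)|=O(k^\omega)$ for some $\omega\ge0$.
- (B2) $m_n^{1+2\omega}\log n=o(n)$.
- (B3) $f\in\mathcal M_t$ for a fixed finite set $t$, the coefficients $\theta_j$, $j\in t$, of $f$ are nonzero, and $t\subset\mathrm{full}$ for large $n$.

A rule $\hat t$ is *consistent* if $\mathbb P(\hat t=t)\to1$. The assumptions of Theorems 2 and 6 of MW imply (B1)–(B3). We assume nothing about information projections, and $m_n$ need not be monotone. All arguments also apply along subsequences.

Positive constants $c,C$ may depend on $f$ and on the system $(b_j)$, and inequalities are asserted for large $n$. Put

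$$s=|t|,\qquad V=V_m,\qquad k_n=\lfloor\log^3n\rfloor,\qquad \delta=1/(2+4\omega),$$

and note that $V\le Cn^{1/2-\delta}$. We write $Pg=\int gf$ and $P_ng=n^{-1}\sum_ig(X_i)$, and $\|\cdot\|_1,\|\cdot\|_2$ denote norms with respect to $P$. As $c\le f\le C$, these are equivalent to the Lebesgue norms.

Let $\mathcal H_S$ be the span of $1$ and $b_j$, $j\in S$. For nonempty $S$ the Cauchy–Schwarz inequality gives

$$\|g\|_\infty^2\le C_0|S|V^2\|g\|_2^2,\qquad g\in\mathcal H_S. \tag{1}$$

Set $N=C_0mV^2$, so that $N\log n=o(n)$. The letter $J$ denotes a subset of $\mathrm{full}\setminus t$, and

$$L_S=\tfrac12\Lambda_S-nP_n\log f,\qquad \Delta_J=\Lambda_{t\cup J}-\Lambda_t .$$

Thus $0\le\Delta_J\le2L_{t\cup J}$. Finally, let

$$I(y)=\sup_{0<u<1}\tfrac12\{uy+\log(1-u)\}. \tag{2}$$

This equals $\frac12(y-1-\log y)$ for $y\ge1$ and $0$ otherwise.

### 2.3 Auxiliary lemmas

The first two lemmas concern models of all sizes.

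**Lemma 1** *There are numbers $\varepsilon_n\to0$ and events $E_n$ with $\mathbb P(E_n)\to1$ on which the maximum likelihood estimator exists in every model, $0\le L_S\le4\varepsilon_nn$ for $S\supset t$, and $L_S\le-cn$ for $S\not\supset t$.*

**Lemma 2** *For every $S\supset t$ with $k=|S|\ge1$ and every $x\ge k$,*

$$\mathbb P(E_n\cap\{L_S\ge x\})\le(Cx/k)^{k/2}e^{-x}.$$

*Consequently, uniformly over nonempty $S\supset t$,*

$$I(2L_S/|S|)\le\log(m/|S|)+O_P(1), \tag{3}$$

$$L_S/|S|\le\min\{2\log m,\ \log(m/|S|)+\tfrac12\log\log n\}+O_P(1). \tag{4}$$

The next three lemmas describe small extensions of $t$. For $j\notin t$ let $u_j$ be the component of $b_j$ orthogonal to $\mathcal H_t$ in $L^2(P)$, scaled to norm one. Put $Z_j=\sqrt nP_nu_j$, $\rho_{jl}=P(u_ju_l)$ and $\Sigma=(\rho_{jl})$. Subvectors and principal submatrices are denoted by $Z_J$ and $\Sigma_J$.

**Lemma 3** *The eigenvalues of $\Sigma$ lie in $[c,C]$. In particular $\sum_l\rho_{jl}^2\le C$, and $|\rho_{jl}|\le1-c$ for $j\ne l$. Moreover, $\mathbb P(\max_jZ_j^2\le C\log n)\to1$ and*

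$$\max_{|J|\le k_n}\big|\Delta_J-Z_J^T\Sigma_J^{-1}Z_J\big|=o_P(1).$$

**Lemma 4** *Fix $d$ and let $(Y_j)\sim N(0,\Sigma)$. Uniformly over $|J|=d$ and $y_j\in[0,\log^2n]$,*

$$\mathbb P(Z_j^2>y_j,\ j\in J)=(1+O(n^{-\delta/3}))\,\mathbb P(Y_j^2>y_j,\ j\in J).$$

Let $T_1<T_2<\dots$ be the points of a unit rate Poisson process on $(0,\infty)$.

**Lemma 5** *Let $m\to\infty$ and let $\kappa_n$ satisfy $mp_1(2\kappa_n)\to\nu\in(0,\infty)$. Denote by $\xi_{(1)}\ge\xi_{(2)}\ge\dots$ the ordered values of $\xi_j=Z_j^2/2-\kappa_n$. For every fixed $k$, the vector $(\xi_{(l)})_{l\le k}$ converges in law to $(\log(\nu/T_l))_{l\le k}$, and*

$$\max_{|J|=k}\Delta_J/2\ge k\kappa_n+\sum_{l\le k}\xi_{(l)}-o_P(1).$$

The last lemma is needed only for MPVC. Its second part is a version, for our setting, of the normal approximation of Portnoy (1988).

**Lemma 6** *Let $W=\Lambda_{\rm full}-\Lambda_t$. Then $W\le m+O_P(\sqrt m+m\sqrt{N/n})$. If $m\to\infty$ and $m^{2+4\omega}=o(n)$, then $(W-m)/\sqrt{2m}$ is asymptotically standard normal.*

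## 3 Main results

We begin with elementary facts about chi-squared tails. Bounds of this kind go back to Gordon (1941) and Inglot and Ledwina (2006). Let

$$q_k(x)=e^{-x/2}(x/2)^{k/2-1}/\Gamma(k/2),\qquad H_k=-(\log p_k)'=q_k/(2p_k).$$

**Lemma 7**

- (i) *$p_k(x)=q_k(x)(1+O(k/x))$ uniformly over $x\ge2k$.*
- (ii) *$kI(x/k)\le-\log p_k(x)\le kI(x/k)+\log(x+k)+C$ for $x\ge0$.*
- (iii) *For $k\ge2$ the function $H_k$ is nondecreasing, and for $x\ge k$*
$$\frac{x-k}{2x}\le H_k(x)\le C\Big(k^{-1/2}+\frac{x-k}{x}\Big).$$

*Proof* We have $1/H_k(x)=\int_0^\infty(1+v/x)^{k/2-1}e^{-v/2}dv$, which gives the monotonicity. The power under the integral lies between $e^{-v/(2x)}$ and $e^{kv/(2x)}$. This yields (i), the lower bound in (iii), and $p_k(x)\ge q_k(x)/2$ for $x\ge1$. For $x\ge k\ge2$ and $v\le\sqrt k$ the power is at least $e^{kv/(2x)-2}$, which yields the upper bound in (iii).

The first inequality in (ii) is Chernoff's bound. Stirling's formula gives $q_k(x)\ge cx^{-1}e^{-kI(x/k)}$ for $x\ge k$. This proves the second inequality for $x\ge k$, and monotonicity of $p_k$ extends it to $x<k$. $\square$

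### 3.1 Minimal *p*-value criterion mPVC

Suppose first that $t\neq\emptyset$, so that $\lambda=\int f\log f>0$. Define

$$\kappa_n=a_n+\tfrac12\log(\lambda n),\qquad \nu_n=\frac{m_ne^{-\kappa_n}}{\sqrt{\pi\kappa_n}},\qquad G_k=\frac{\Gamma((s+k)/2)}{\Gamma(s/2)}.$$

For $\nu>0$ let

$$k^*_\nu=\arg\max_{k\ge0}\ \frac{\nu^kG_k}{T_1\cdots T_k}.$$

The maximizer exists and is unique almost surely, because $T_k\sim k$, $G_k/G_{k-1}=O(\sqrt k)$, and $(T_1,\dots,T_k)$ has a density.

**Theorem 1** (mPVC, nonuniform density) *Assume (B1)–(B3) and $t\ne\emptyset$. Then $\mathbb P(t\subset\hat t_{\rm mPVC})\to1$, and:*

- (i) *if $\nu_n\to0$, then $\mathbb P(\hat t_{\rm mPVC}=t)\to1$;*
- (ii) *if $\nu_n\to\nu\in(0,\infty)$, then $|\hat t_{\rm mPVC}\setminus t|$ converges in law to $k_\nu^*$;*
- (iii) *if $\nu_n\to\infty$, then $\mathbb P(\hat t_{\rm mPVC}=t)\to0$.*

*In particular, mPVC is consistent if and only if*

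$$m_n=o\big(e^{a_n}\sqrt{n\log n}\big). \tag{5}$$

*Proof* Lemma 1 gives $\Lambda_t/(2n)=P_n\log f+L_t/n\to\lambda$ in probability. By Lemma 7(i), the criterion value of $t$ is $\exp\{-\Lambda_t/2+o_P(n)\}$.

With probability tending to one, every $S\not\supset t$ satisfies $\Lambda_S\le\Lambda_t-2cn\le Cn$. Its criterion value is then at least $\exp\{-\Lambda_S/2-C\log n\}$. For nonempty $S$ this follows from $p_{|S|}\ge p_1$ and Lemma 7(ii), and for $S=\emptyset$ from the definition. Hence $\mathbb P(t\subset\hat t_{\rm mPVC})\to1$.

It remains to study

$$\Psi_J=\log p_s(\Lambda_t)-\log p_{s+k}(\Lambda_{t\cup J})-a_nk,\qquad k=|J|,$$

which is positive exactly when $t\cup J$ is preferred to $t$. By Lemma 1, $\Lambda_{t\cup J}/\Lambda_t\to1$ in probability, uniformly in $J$. As $m=o(n)$, Lemma 7(i) gives, uniformly over nonempty $J$,

$$\Psi_J=\Delta_J/2-k\kappa_n+\log G_k+k\,o_P(1). \tag{6}$$

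Note that $\log G_k\le\frac k2\log k+Ck$.

We prove (i) and (ii) together. If $a_n\ge\log n$, then $\nu_n=O(n^{-1/2})$. Since decreasing $a_n$ increases every $\Psi_J$, we may assume $a_n\le\log n$. Then $\kappa_n\asymp\log n$ and

$$\log m\le\kappa_n+\tfrac12\log\log n+C. \tag{7}$$

*Large sets.* For $k>k_n$, relations (4), (6) and (7) yield

$$\Psi_J/k\le\log\log n-\tfrac12\log k+O_P(1)\le-\tfrac12\log\log n+O_P(1).$$

Thus, with probability tending to one, no such extension is preferred to $t$.

*Small sets.* Join distinct indices $j,l\notin t$ by an edge if $|\rho_{jl}|>\log^{-8}n$. By Lemma 3 all degrees are at most $C\log^{16}n$. For $|J|\le k_n$ let $J_1$ be the set of isolated vertices of the graph induced on $J$, and let $J_2=J\setminus J_1$.

The matrix $\Sigma_J$ differs from the block diagonal matrix with blocks $\mathrm{Id}$ and $\Sigma_{J_2}$ by at most $\log^{-5}n$ in operator norm. Since $|Z_J|^2=O_P(\log^4n)$ uniformly, Lemma 3 gives

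$$\Delta_J=\sum_{j\in J_1}Z_j^2+\Delta_{J_2}+o_P(1) \tag{8}$$

uniformly in $J$.

A set of $l\le k_n$ vertices, none of them isolated in it, has at most $l/2$ components. It can be built by choosing one vertex per component and then repeatedly adding a neighbour of a vertex already chosen. So there are at most $m^{l/2}(\log n)^{Cl}$ such sets. By Lemma 2 and (7), the probability that $E_n$ occurs and some such set $J_2$ has $\Delta_{J_2}/2\ge\frac34|J_2|\kappa_n$ is at most

$$\sum_{l\ge2}\big((\log n)^Ce^{-\kappa_n/4}\big)^l\to0.$$

Let $\xi_{(l)}$ be the ordered values of $\xi_j=Z_j^2/2-\kappa_n$. From (6) and (8) we obtain, uniformly over $1\le k\le k_n$,

$$\max_{|J|=k}\Psi_J\le\sum_{l\le k}\max(\xi_{(l)},-\kappa_n/4)+\log G_k+k\,o_P(1). \tag{9}$$

Fix a real number $A$. By Lemmas 4 and 7(i), the expected number of $\xi_j$ exceeding $z$ is at most $2\nu_ne^{-z}$ when $z=O(\log\log n)$. Hence, by Markov's inequality,

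$$\mathbb P\big(\xi_{(2^i)}>A-\tfrac34\log2^i\big)\le2\nu_ne^{-A}2^{-i/4},\qquad 2^i\le k_n.$$

Outside these events, $\xi_{(l)}\le A+1-\frac34\log l$ for all $l\le k_n$. Together with (9), this shows that with probability at least $1-C\nu_ne^{-A}-o(1)$,

$$\max_{|J|=k}\Psi_J\le k\big(A+C_1-\tfrac14\log k\big),\qquad 1\le k\le k_n, \tag{10}$$

where $C$ and $C_1$ do not depend on $A$. Taking $A=-C_1-1$ proves (i).

In case (ii), taking $A$ large in (10) shows that $|\hat t_{\rm mPVC}\setminus t|$ is bounded in probability. We have $m\to\infty$ and $mp_1(2\kappa_n)\to\nu$. Thus (6), (9) and Lemma 5 give, for every fixed $k$,

$$\max_{|J|=k}\Psi_J=\sum_{l\le k}\xi_{(l)}+\log G_k+o_P(1).$$

Any finitely many of these variables converge jointly to the variables $\log\{\nu^kG_k/(T_1\cdots T_k)\}$, which have no ties. This proves (ii).

For (iii), observe that

$$\mathbb P(k_\nu^*=0)\le\mathbb P(T_1\ge\nu G_1)=e^{-\nu G_1}<1. \tag{11}$$

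Given $\nu$, choose $m_n'\le m_n$ for which the corresponding sequence $\nu_n'$ tends to $\nu$. If $t$ is selected from the original list, it is also selected from the shorter one. So $\limsup\mathbb P(\hat t_{\rm mPVC}=t)\le e^{-\nu G_1}$, and $\nu$ is arbitrary.

By (i)–(iii) and (11), applied along subsequences, consistency is equivalent to $\nu_n\to0$. This is equivalent to (5), because $\kappa_n\asymp\log n$ when $a_n\le\log n$, and both conditions hold when $a_n>\log n$. $\square$

At the uniform density the statistics $\Lambda_S$ are no longer of order $n$, and many moderately large scores can together produce a very small $p$-value. For a standard normal variable $Y$ and $a\ge0$ define

$$\gamma(a)=\max_{0<u<1}\ \mathbb E\Big(\tfrac12\{uY^2+\log(1-u)\}-a\Big)_+ .$$

**Theorem 2** (mPVC, uniform density) *Assume (B1), (B2) and $f\equiv1$. Then mPVC is consistent if and only if*

$$w_n:=\frac{\frac12\log n-m_n\gamma(a_n)}{\sqrt{\log n}}\to\infty. \tag{12}$$

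*If $w_n\to-\infty$, then $\mathbb P(\hat t_{\rm mPVC}=\emptyset)\to0$. Moreover, $\gamma(a)\sim e^{-a}/(a\sqrt{2\pi e})$ as $a\to\infty$.*

*Proof* Put $y_u=(2a-\log(1-u))/u$ and let $y_*\ge1$ solve $I(y_*)=a$. By (2), $y_u\ge y_*$, with equality at $u=1-1/y_*$ when $a>0$. Also

$$\gamma(a)=\max_u\frac u2\int_{y_u}^\infty p_1(y)\,dy. \tag{13}$$

We have $p_1(y)\asymp(1+y)^{-1/2}e^{-y/2}$ for $y\ge0$, and $\int_y^\infty p_1\sim2p_1(y)$ as $y\to\infty$. Therefore

$$\gamma(a)\asymp p_1(y_*)\asymp e^{-a}/(1+a)\qquad(a\ge0). \tag{14}$$

As $a\to\infty$ we get $\gamma(a)\sim p_1(y_*)\sim e^{-a}/(a\sqrt{2\pi e})$.

Now let $a=a_n$. The empty set is selected exactly when $M_n\le\frac12\log n$, where

$$M_n=\max_{S\ne\emptyset}\{-\log p_{|S|}(\Lambda_S)-a|S|\}.$$

If $a>2\log n$, replacing $a$ by $2\log n$ increases $M_n$, and $w_n\to\infty$ both before and after the change. If $m\gamma(a)>\log n$, shortening the list until $\log n-1\le m\gamma(a)\le\log n$ does not increase $M_n$, and $w_n\to-\infty$ both before and after. So we may assume $a\le2\log n$ and $m\gamma(a)\le\log n$. By (14),

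$$mp_1(y_*)\le C\log n,\qquad me^{-a}\le C\log^2n. \tag{15}$$

Here $\Sigma=\mathrm{Id}$ and $\Lambda_S=\Delta_S=2L_S$. Define

$$U(y)=\#\{j:Z_j^2>y\},\qquad F(u)=\frac u2\sum_j(Z_j^2-y_u)_+=\frac u2\int_{y_u}^\infty U(y)\,dy .$$

For $|S|=k\ge1$, formula (2) gives

$$k\{I(|Z_S|^2/k)-a\}=\sup_u\frac u2\sum_{j\in S}(Z_j^2-y_u). \tag{16}$$

For $k>k_n$, Lemmas 1 and 7(ii) together with (3) and (15) show that, with probability tending to one,

$$-\log p_k(\Lambda_S)-ak\le k\{\log(me^{-a}/k)+O_P(1)\}+C\log n<0$$

for all such $S$. For $k\le k_n$ we use Lemmas 3 and 7(ii), the Lipschitz continuity of $I$, and (16). The sets $\{j:Z_j^2>y_u\}$ have at most $U(y_*)=O_P(\log n)$ elements, by Lemma 4 and (15), so they fall in this range. We conclude that, with probability tending to one,

$$M_n\le\sup_uF(u)+C\log\log n,\qquad M_n\ge F(u)-1\ \text{ whenever }F(u)>0. \tag{17}$$

Let $\bar y=\log^2n$. With probability tending to one $U(\bar y)=0$, and $m\int_{\bar y}^\infty p_1\to0$. For $y_*\le y\le\bar y$, Lemma 4 with $d=1,2$ and (15) give

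$$\mathbb E\{U(y)-mp_1(y)\}^2\le Cmp_1(y).$$

Hence $\int_{y_*}^\infty|U-mp_1|=O_P(\sqrt{\log n})$, and (13) implies

$$\sup_uF(u)=m\gamma(a)+O_P(\sqrt{\log n}).$$

In view of (17), this settles the cases $w_n\to\infty$ and $w_n\to-\infty$.

It remains to exclude consistency along a subsequence on which $w_n$ is bounded. Let $u=u_n$ attain the maximum in (13). Since $cp_1(y_*)\le\gamma(a)\le Cu\,p_1(y_u)$, we have $u\ge c$ and $mp_1(y_u)\asymp\log n$. Put

$$\phi(z)=\tfrac u2\big(\min(z^2,\bar y)-y_u\big)_+ .$$

Then $m\mathbb E\phi(Y)=m\gamma(a)+o(1)$, and $m\mathbb E\phi(Y)^r\asymp\log n$ for each fixed $r\ge1$. Since $\phi$ vanishes on $[-1,1]$, also $m\operatorname{Var}\phi(Y)\asymp\log n$. For independent standard normal $Y_j$, each cumulant of $\sum_j\phi(Y_j)$ is therefore $O(\log n)$, and the standardized moments converge to those of $N(0,1)$.

Every power of $\phi$ is a positive mixture of the indicators $\mathbb 1(z^2>y)$, $y\le\bar y$. By Lemma 4, the $r$th moments of $\sum_j\phi(Z_j)$ and $\sum_j\phi(Y_j)$ thus differ by $O(n^{-\delta/3}\log^rn)$. By the method of moments, $F(u_n)$ is asymptotically normal with centre $m\gamma(a)=\frac12\log n+O(\sqrt{\log n})$ and variance of order $\log n$. Hence $\mathbb P(F(u_n)>\frac12\log n+1)$ is bounded away from zero, and (17) excludes consistency. $\square$

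**Corollary 1** *Assume (B1), (B2) and $m_n\to\infty$. Then mPVC is consistent at every density with finite $t$ if and only if (12) holds. In particular it is so for $a_n=\log m_n$.*

*Proof* Necessity follows from Theorem 2. By (14) and $m\le n$, condition (12) implies $me^{-a_n}\le C\log^2n$, and hence (5). For $a_n=\log m$, (14) gives $m\gamma(a_n)\le C$. $\square$

*Remark 1* Numerically $\gamma(0)\approx0.107$. For $a_n=0$ the transition at the uniform density thus occurs at $m_n=\log n/(2\gamma(0))\approx4.7\log n$. The uniform density is the only one that forces a logarithmic restriction on $m_n$.

### 3.2 Maximal *p*-value criterion MPVC

**Theorem 3** (MPVC consistency) *Assume (B1)–(B3).*

- (i) *MPVC is consistent if*
$$\Big(m_n^{-1/2}+\sqrt{m_n^{1+2\omega}/n}\Big)\log(m_n+1)=o(a_n).$$
- (ii) *If $m_n^{2+4\omega}=o(n)$ and $m_n>s$, then MPVC is consistent if and only if $a_n\sqrt{m_n}/\log(m_n+1)\to\infty$.*

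*Proof* Put $d=m-s$ and $W=\Lambda_{\rm full}-\Lambda_t$. By Lemmas 1 and 7(ii), on $E_n$ the criterion value of $t$ is $e^{-o(n)}$, while that of any $S\not\supset t$ is at most $p_m(2cn)\le e^{-c'n}$. So only supersets of $t$ matter. Passing to subsequences, we may assume that $m$ is constant or tends to infinity.

For constant $m$ both conditions read $a_n\to\infty$, and there is nothing more to prove if $d=0$. If $d\ge1$, then $p_d(W)$ is asymptotically uniform by Wilks' theorem. The set $t$ beats all its supersets if $p_d(W)>e^{-a_n}$, and it loses to the full set if $p_d(W)<e^{-da_n}$. This proves both parts for constant $m$.

Let $m\to\infty$. The logarithm of the ratio of the criterion values of $t\cup J$ and $t$ is

$$\Phi_J=\log p_{d-k}(W-\Delta_J)-\log p_d(W)-a_nk,\qquad k=|J|.$$

Since $p_{d-k}\le p_d$ and $H_d$ is nondecreasing, $\Phi_J\le\Delta_JH_d(W)-a_nk$. This also holds for $k=d$, when $\Delta_J=W$. By (4), $\max_{J\neq\emptyset}\Delta_J/|J|=O_P(\log m)$. By Lemmas 6 and 7(iii),

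$$H_d(W)=O_P\big(m^{-1/2}+\sqrt{N/n}\big).$$

This proves (i) and the sufficiency in (ii).

For the necessity, suppose that $a_n\le A\log m/\sqrt m$ along a subsequence, where $A>0$. Let $j$ maximize $\Delta_{\{j\}}$ and denote the maximum by $\Delta$. Lemmas 3 and 5, with $\kappa_n$ now defined by $mp_1(2\kappa_n)=1$, give $\Delta=(2+o_P(1))\log m$. By Lemma 6, the variable $x=W-\Delta$ lies in $[d+2A\sqrt d,\ d+3A\sqrt d]$ with probability bounded away from zero.

On this event, the identity $p_{d-2}=p_d(1-2H_d)$, the inequality $p_{d-1}\ge p_{d-2}$ and Lemma 7(iii) give

$$\Phi_{\{j\}}\ge(\Delta-4)H_d(x)-a_n\ge(A-o_P(1))\frac{\log m}{\sqrt m}.$$

Hence MPVC is not consistent. $\square$

*Remark 2* Under the assumptions of MW and with $m_n\to\infty$, every positive constant $a_n$ therefore gives consistency, and so do some sequences tending to zero.

### 3.3 Optimality of the growth condition

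We now show that (B2) cannot be weakened in terms of $\omega$ alone.

**Theorem 4** *Let $\omega\ge0$ and $B\ge1$, and suppose that $\limsup m_n^{1+2\omega}\log n/n>0$. There are an orthonormal system satisfying (B1) and a subsequence along which $\mathbb P(\Lambda_{\rm full}=\infty)\to1$ for every density $f\le B$ with finite $t$. Along this subsequence each criterion selects $t$ with probability tending to zero, whatever $a_n$ is.*

*Proof* Put $\alpha=1+2\omega$ and consider a subsequence with $m_n^\alpha\log n\ge\eta n$, where $\eta>0$. For an integer $L\ge1$ to be chosen, let $\delta_l=2^{-L-\lceil l\alpha\rceil}$ and

$$A_{l,i}=[i2^{-l},\ i2^{-l}+\delta_l),\qquad l\ge0,\quad 0\le i<2^l.$$

Let $\mathcal W_l$ be the space of piecewise quadratic functions on the partition generated by the endpoints of all $A_{l',i}$ with $l'\le l$. Its cells have length at least $\delta_l$.

In passing from level $l-1$ to level $l$, each cell receives at most three new points, and all $2^l$ right endpoints are new. So the orthogonal complement of $\mathcal W_{l-1}$ in $\mathcal W_l$ has dimension $d_l\in[3\cdot2^l,6\cdot2^l]$. Working cell by cell, we find an orthonormal basis of it whose elements are bounded by $3\delta_l^{-1/2}$, at most nine of them being nonzero at any point.

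Apply to this basis the orthogonal discrete cosine matrix, whose entries are bounded by $\sqrt{2/d_l}$. The new basis is bounded by $C(2^l\delta_l)^{-1/2}=O(2^{l\omega})$. Listing these bases after an orthonormal basis of $\mathcal W_0$ that begins with $1$, we obtain a system satisfying (B1). Moreover, $\mathcal W_l\subset\mathcal H_{\rm full}$ whenever $12\cdot2^l\le m$.

Let $l=l_n$ be the smallest integer with $n\delta_l\le\log n/(2\alpha B)$. Then $2^{l\alpha}\asymp2^{-L}n/\log n$, with constants independent of $L$. Hence a large $L$ ensures that $12\cdot2^l\le m_n$ along the subsequence.

Put $\pi_i=\int_{A_{l,i}}f$. The interval $A_{l,i}$ contains exactly one observation with probability

$$n\pi_i(1-\pi_i)^{n-1}\ge n^{-1/(2\alpha)-o(1)},$$

and the sum of these probabilities tends to infinity. For two distinct intervals, the joint probability is at most the product of the marginal ones divided by $(1-\pi_i)(1-\pi_{i'})$. By Chebyshev's inequality, with probability tending to one some $A_{l,i}$ contains exactly one observation, say $X$.

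For $v>0$ the function $g(x)=\{\log v-v^2(x-X)^2\}\mathbb 1(x\in A_{l,i})$ belongs to $\mathcal H_{\rm full}$, and $\int e^g\le1+\sqrt\pi$. Thus $\Lambda_{\rm full}/2\ge\log v-n\log(1+\sqrt\pi)$ for every $v$, so $\Lambda_{\rm full}=\infty$. On the other hand $\mathbb P(\Lambda_t<\infty)\to1$, by Lemma 1 with fixed $m$. Both criteria then prefer the full set to $t$. $\square$

*Remark 3* Theorem 4 leaves open larger ranges for particular systems. For Legendre polynomials $\omega=1/2$, so (B2) allows $m_n=o(\sqrt{n/\log n})$. Throughout this range the unscaled mPVC is consistent at every nonuniform density with finite $t$, but our results do not reach the threshold (5). For uniformly bounded systems and $a_n=0$ that threshold lies well inside the range (B2).

## Appendix

Let $e_1,\dots,e_m$ be an orthonormal basis in $L^2(P)$ of $\{g\in\mathcal H_{\rm full}:Pg=0\}$. Put

$$K(x,y)=\sum_je_j(x)e_j(y),\qquad h(x)=P_nK(x,\cdot).$$

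By (1), $|K|\le N$. The variable $K(x,X_1)$ has mean zero and variance $K(x,x)$, and $\mathbb E\|h\|_2^2=m/n$. For $g\in\mathcal H_{\rm full}$ we have $(P_n-P)g=P(hg)$.

*Proof of Lemma 1* Let

$$\varepsilon_n=(30N\log n/n)^{1/2},\qquad \sigma=(V^2\log n)^{-1/2},\qquad \tilde h=h\,\mathbb 1(|h|>\varepsilon_n).$$

Bernstein's inequality gives $\mathbb P(|h(x)|>\varepsilon_n)\le2n^{-10}$ for every $x$. As $|h|\le N\le n$, we get $\mathbb E\|\tilde h\|_2^2\le2n^{-8}$. By Markov's inequality and (B2), the event

$$E_n=\{\|h\|_2\le\sigma,\ \|\tilde h\|_2\le n^{-3}\}$$

has probability tending to one. On this event

$$|P(hg)|\le\varepsilon_n\|g\|_1+n^{-3}\|g\|_2,\qquad g\in L^2(P). \tag{18}$$

For $g\in\mathcal H_{\rm full}$, (1) implies $\|g\|_2\le\sqrt N\|g\|_1$, so the right side of (18) is at most $2\varepsilon_n\|g\|_1$.

Let $g=\log(\tilde f/f)$ with $\tilde f\in\mathcal M_{\rm full}$, and let $D=-Pg$ be the Kullback–Leibler distance. Using $g_+\le(e^g-1)_+$ and Pinsker's inequality,

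$$\|g\|_1=D+2Pg_+\le D+\int|\tilde f-f|\le D+\min(2,\sqrt{2D}). \tag{19}$$

Hence on $E_n$

$$P_ng\le-D+2\varepsilon_n(D+2)\le4\varepsilon_n-D/2. \tag{20}$$

By (19), $D\to\infty$ as the parameter of $\tilde f$ tends to infinity. Thus the likelihood attains its maximum in every model, and $L_S\le4\varepsilon_nn$. Clearly $L_S\ge0$ for $S\supset t$.

If $\tilde f\in\mathcal M_S$ and $j\in t\setminus S$, then $|\theta_j|=|\int b_jg|\le C\|g\|_1$. So (19) gives $D\ge c$, and (20) gives the last assertion. $\square$

For $S\supset t$ let $\hat g=\log(\hat f_S/f)\in\mathcal H_S$, where $\hat f_S$ is the maximum likelihood estimator. Since $P_n\hat g\ge0$, (19) and (20) show that on $E_n$

$$\|\hat g\|_2\le\sqrt N\|\hat g\|_1\le4\sqrt n. \tag{21}$$

*Proof of Lemma 2* We first place the estimator in a deterministic convex set of small volume. We then integrate the likelihood ratio over this set, as in the method of mixtures (cf. Robbins 1970).

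Put $r=x/n$ and consider the event $E_n\cap\{x\le L_S\le2x\}$. The function $\chi(v)=ve^v-e^v+1$ satisfies

$$\chi(v)\ge c\max(v,-1)^2,\qquad e^v\le e^2+\chi(v).$$

The likelihood equations give $P\chi(\hat g)=P_n\hat g\in[r,2r]$.

Write $\hat g=g_1-g_2$, where $g_1=\max(\hat g,-1)$. Then $\|g_1\|_2\le C\sqrt r$, and $\|g_2\|_2\le4\sqrt n$ by (21). Also $0\le g_2\le e^{\hat g}-1-\hat g$, whence $\|g_2\|_1\le-P\hat g$. By (18),

$$r+\|g_2\|_1\le P(h\hat g)\le C\sigma\sqrt r+\varepsilon_n\|g_2\|_1+4n^{-5/2}.$$

As $\sigma\sqrt r\ge1/n$, it follows that

$$\|g_2\|_1\le C\sigma\sqrt r,\qquad rV^2\le C. \tag{22}$$

Let $b=(b_j)_{j\in S}$, $\hat\beta=\int b\hat g$ and $Q=[-n^{-1/2},n^{-1/2}]^k$. We have shown that $\hat\beta+Q\subset\mathcal C$, where $\mathcal C$ is the closure of the convex set

$$Q+\Big\{\int b\,(v_1-v_2):\ \|v_1\|_2\le C\sqrt r,\ \|v_2\|_1\le C\sigma\sqrt r,\ \|v_2\|_2\le4\sqrt n\Big\}.$$

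Let $Y$ be standard normal in $\mathbb R^k$, and put $\zeta=Y^Tb$ and $\tau=V\sqrt{20k\log n}$. At each point, $\zeta$ is normal with variance at most $kV^2\le n$, so $\mathbb E\zeta^2\mathbb 1(|\zeta|>\tau)\le Cn^{-4}$. Splitting $\int\zeta v_2$ according to whether $|\zeta|\le\tau$, and using $r\ge k/n$, we get

$$w:=\mathbb E\sup_{\beta\in\mathcal C}Y^T\beta\le\frac k{\sqrt n}+C\big(\sqrt{kr}+\tau\sigma\sqrt r+n^{-3/2}\big)\le C\sqrt{kr}.$$

Urysohn's inequality (see Pisier 1989, Chap. 1) states that the volume of $\mathcal C$ is at most that of the Euclidean ball of radius $w/\mathbb E|Y|$. Therefore

$$\operatorname{vol}(\mathcal C)\le(Cr/k)^{k/2}. \tag{23}$$

Let $\ell(\beta)=nP_n\beta^Tb-n\log Pe^{\beta^Tb}$. Then $\mathbb Ee^{\ell(\beta)}=1$ for every fixed $\beta$, and $\ell(\hat\beta)=L_S$. For $R$ uniform on $Q$ we have $\mathbb E_Re^{R^Tb}\le e^{|b|^2/(2n)}\le1+|b|^2/n$. Jensen's inequality and (22) give

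$$L_S-\mathbb E_R\ell(\hat\beta+R)=n\mathbb E_R\log Pe^{\hat g+R^Tb}\le P(e^{\hat g}|b|^2)\le e^2P|b|^2+2rkV^2\le Ck.$$

By Jensen's inequality again, $\int_{\mathcal C}e^{\ell(\beta)}d\beta\ge(2/\sqrt n)^ke^{x-Ck}$ on the event considered. This integral has expectation $\operatorname{vol}(\mathcal C)$. Markov's inequality and (23) thus yield

$$\mathbb P(E_n\cap\{x\le L_S\le2x\})\le(Cx/k)^{k/2}e^{-x}.$$

Replace $x$ by $2^ix$ and sum over $i\ge0$. Since $x\ge k$ and $\sum_i(2^{i/2}e^{1-2^i})^k\le C$, the first assertion follows.

With $x=ky/2$, $y\ge2$, this assertion gives

$$\mathbb P(E_n\cap\{I(2L_S/k)>z\})\le(Ce^{-z})^k$$

for $z\ge I(2)$. There are at most $(em/k)^k$ sets of size $k$. Taking $z=\log(m/k)+A$ and summing over all sets gives the bound $\sum_{k\ge1}(Ce^{1-A})^k$, which proves (3). Finally, (4) follows from (3) and the inequalities $y/2\le2I(y)+2$ and $y/2\le I(y)+\frac12+\frac12\log_+y$. $\square$

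*Proof of Lemma 3* The squared distance in $L^2(P)$ from $\sum_{j\notin t}\beta_jb_j$ to $\mathcal H_t$ lies between $|\beta|^2\inf f$ and $|\beta|^2\sup f$. This proves the claims about $\Sigma$. Together with (1) it also gives $\|u_j\|_\infty\le CV$. Bernstein's inequality now shows that, with probability tending to one,

$$\max_jZ_j^2\le C\log n,\qquad \max_j|(P_n-P)b_j|\le C\sqrt{\log n/n}.$$

Work on this event. For $S=t\cup J$ with $|J|\le k_n$, let $h_S$ be the projection of $h$ on $\mathcal H_S$ in $L^2(P)$. Then $n\|h_S\|_2^2\le C\log^4n$, and

$$L_S/n=\sup\{P(h_Sg)-\log Pe^g:\ g\in\mathcal H_S,\ Pg=0\}.$$

On the ball $\|g\|_2\le3\|h_S\|_2$, (1) gives $\|g\|_\infty\le n^{-\delta/2}$, so that

$$\log Pe^g=\tfrac12\|g\|_2^2\big(1+O(n^{-\delta/2})\big).$$

If $h_S\ne0$, the concave function being maximized vanishes at zero and is negative on the boundary of this ball. Its maximum is therefore attained inside, and $2L_S=n\|h_S\|_2^2+o(1)$ uniformly. If $h_S=0$, then $L_S=0$. It remains to note that

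$$n\|h_{t\cup J}\|_2^2-n\|h_t\|_2^2=Z_J^T\Sigma_J^{-1}Z_J.\qquad\square$$

*Proof of Lemma 4* We use the following case of Theorem 1.1 of Zaitsev (1987). Let $Z$ be a sum of independent centred vectors in $\mathbb R^d$, each of norm at most $\tau$, and let $Y$ be centred normal with the same covariance. For every Borel set $A$ and every $\eta>0$,

$$\mathbb P(Z\in A)\le\mathbb P(Y\in A^\eta)+C_de^{-\eta/(C_d\tau)},$$

where $A^\eta$ is the $\eta$-neighbourhood of $A$. The same holds with $Z$ and $Y$ interchanged.

Take $\tau=C\sqrt d\,n^{-\delta}$ and $\eta=n^{-\delta/2}$. The event in the lemma is a disjoint union of $2^d$ translated orthants. By the eigenvalue bounds, each has Gaussian probability at least $e^{-C\log^2n}$. The additive error above and the Gaussian mass outside the ball of radius $\log^2n$ are both smaller than this by a factor $O(n^{-1})$. Inside the ball, a translation by $O(\eta)$ changes the Gaussian density by a factor $1+O(\eta\log^2n)$. Since the $\eta$-neighbourhood of an orthant lies in a translate of it by $O(\eta)$, the lemma follows. $\square$

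*Proof of Lemma 5* The counting argument is of the kind used for maxima by Cai et al. (2014). We have $\kappa_n\sim\log m$. Join distinct $j,l$ if $|\rho_{jl}|>\log^{-2}m$. All degrees are then at most $C\log^4m$. Fix $d$ and real $x_1,\dots,x_d$, and sum the probabilities $\mathbb P(\xi_{j_i}>x_i,\ i\le d)$ over $d$-tuples of distinct indices. By Lemma 4 we may replace $Z$ by $Y\sim N(0,\Sigma)$.

There are $(1-o(1))m^d$ tuples without edges. For each of them the eigenvalues of the covariance matrix are $1+O(\log^{-2}m)$. Bounding the density on both sides by multiples of spherical normal densities shows that the probability is $(1+o(1))\prod_i(\nu e^{-x_i}/m)$.

The number of tuples with $v<d$ connected components is at most $m^{v+o(1)}$. From such a tuple keep both ends of one edge and one vertex of every other component, and call the resulting set $J$. Up to $o(1)$, the matrix $\Sigma_J$ consists of an identity block and a $2\times2$ block with largest eigenvalue at most $2-c$. On the event considered, therefore,

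$$Y_J^T\Sigma_J^{-1}Y_J\ge2\Big(v-1+\frac2{2-c}-o(1)\Big)\log m.$$

The left side is $\chi^2_{v+1}$ distributed, so the probability is at most $m^{-v-c'}$. Tuples with edges thus contribute $o(1)$ in total.

Hence the factorial moment measures of the point process $\{\xi_j\}$ converge, on products of half-lines, to those of the Poisson process with intensity $\nu e^{-x}dx$. By the method of moments the counts in half-lines converge jointly, which gives the first assertion.

The case $d=2$ also shows that, with probability tending to one, the set $J$ of indices of the $k$ largest $\xi_j$ contains no edge. For this set Lemma 3 gives

$$\Delta_J=|Z_J|^2\big(1+O(\log^{-2}m)\big)+o_P(1)=|Z_J|^2+o_P(1).\qquad\square$$

*Proof of Lemma 6* For $|v|\le1/2$ and real $g$,

$$vg-(e^g-1-g)\le(1+v)\log(1+v)-v\le v^2/2+|v|^3.$$

Apply this with $v=h-\tilde h$ and $g=\hat g$ for $S=\mathrm{full}$. By (21), on $E_n$

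$$L_{\rm full}/n=P\{h\hat g-(e^{\hat g}-1-\hat g)\}\le\tfrac12\|h\|_2^2+P|h|^3+4n^{-5/2}.$$

We have $\mathbb Eh(x)^2=K(x,x)/n$ and $\mathbb Eh(x)^4\le4NK(x,x)/n^2$. The Cauchy–Schwarz inequality then gives $nP|h|^3=O_P(m\sqrt{N/n})$. Furthermore,

$$n\|h\|_2^2=\frac1n\sum_iK(X_i,X_i)+\frac2n\sum_{i<i'}K(X_i,X_{i'}). \tag{24}$$

The first term is $m+O_P(\sqrt{Nm/n})=m+o_P(\sqrt m)$. The second is centred, with variance at most $2m$. As $W\le2L_{\rm full}$, the first assertion follows.

Now let $m\to\infty$ and $m^{2+4\omega}=o(n)$. Then $\|h\|_\infty\le\sqrt N\|h\|_2=o_P(1)$. Using the density proportional to $fe^h$, we get with probability tending to one

$$L_{\rm full}/n\ge\|h\|_2^2-\log Pe^h\ge\tfrac12\|h\|_2^2-P|h|^3.$$

Since $L_t=O_P(1)$ by Lemma 2, it follows that $W=n\|h\|_2^2+o_P(\sqrt m)$.

Theorem 1 of Hall (1984) applies to symmetric degenerate kernels $K$ that may depend on $n$. It states that $\sum_{i<i'}K(X_i,X_{i'})$ is asymptotically normal with mean zero and variance $\frac12n^2\mathbb EK^2$ if

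$$\frac{\mathbb E\tilde K^2+n^{-1}\mathbb EK^4}{(\mathbb EK^2)^2}\to0,$$

where $\tilde K(x,y)=\mathbb EK(X_1,x)K(X_1,y)$ and the kernels are evaluated at $(X_1,X_2)$. Here $\tilde K=K$, $\mathbb EK^2=m$ and $\mathbb EK^4\le N^2m$, so the condition holds. The second assertion now follows from (24). $\square$

## References

- Barber RF, Drton M (2015) High-dimensional Ising model selection with Bayesian information criteria. *Electron J Stat* 9:567–607
- Barron AR, Sheu CH (1991) Approximation of density functions by sequences of exponential families. *Ann Stat* 19:1347–1369
- Cai TT, Liu W, Xia Y (2014) Two-sample test of high dimensional means under dependence. *J R Stat Soc B* 76:349–372
- Chen J, Chen Z (2008) Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95:759–771
- Gordon RD (1941) Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. *Ann Math Stat* 12:364–366
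- Hall P (1984) Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J Multivar Anal* 14:1–16
- Inglot T, Ledwina T (2006) Asymptotic optimality of new adaptive test in regression model. *Ann Inst H Poincaré Probab Stat* 42:579–590
- Mielniczuk J, Wojtyś M (2014) *P*-value model selection criteria for exponential families of increasing dimension. *Metrika* 77:257–284
- Pisier G (1989) The volume of convex bodies and Banach space geometry. Cambridge University Press, Cambridge
- Pokarowski P, Mielniczuk J (2011) P-values of likelihood ratio statistics for consistent model selection and testing. Unpublished manuscript, cited after Mielniczuk and Wojtyś (2014)
- Pokarowski P, Mielniczuk J, Teisseyre P (2012) Linear regression model selection using p-values when the model dimension grows. arXiv:1205.4146
- Portnoy S (1988) Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann Stat* 16:356–366
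- Robbins H (1970) Statistical methods related to the law of the iterated logarithm. *Ann Math Stat* 41:1397–1409
- Zaitsev AYu (1987) On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab Theory Relat Fields* 74:535–566
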